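# Primal-Dual Halving and the Cost of Sparse Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many entries of an $n\times d$ data matrix must be read to solve $\ell_1$-constrained empirical risk minimization with Lipschitz losses when the solution is $s$-sparse. For ridge parameter $\mu$, accuracy $\epsilon$ and $T=1/(\mu\epsilon)$, the answer is
$$\min\{nd,\ dT,\ sT+d\sqrt{sT}\}.$$
The lower bound shows that no algorithm attains the dimension-free linear convergence announced for Primal-Dual Block Frank-Wolfe. The upper bound comes from a new method that repeatedly discards half of the examples, using a coarse dual solution to compensate. It runs in time $\tilde O(sT+d\sqrt{sT})$ and needs no smoothness.

## 1 Introduction

This paper concerns the cost of solving
$$\min_{x\in C}\ P(x)=\frac1n\sum_{i=1}^n f_i(a_i^\top x)+\frac\mu2\|x\|^2,\qquad C=\{x\in\mathbb R^d:\|x\|_1\le\lambda\},\tag{1}$$
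when the minimizer $x^*$ has at most $s$ nonzero coordinates. Sparse SVMs and the Elastic Net are the standard examples. If the support were known, only $s$ columns of the data matrix $A$ would matter. How much of that saving survives when it is unknown?

Lei, Zhuo, Caramanis, Dhillon and Dimakis [1] answer that all of it does. For the smooth hinge and quadratic losses, they state a running time of $O(s(n+\kappa)\log\frac1\epsilon)$ whenever $ns\ge d$, where $\kappa$ is the condition number. This can be far below the size of $A$, so it is also a claim about how little of the input must be inspected.

We show that the claim is false, and we find the bound that replaces it. Let $T=1/(\mu\epsilon)$, the number of steps that stochastic gradient descent (SGD) needs. For Lipschitz losses, the optimal number of entries to read is
$$\tilde\Theta\big(\min\{nd,\ dT,\ sT+d\sqrt{sT}\}\big).$$
The first two terms are attained by reading everything and by SGD. In the third, $sT$ is the cost of SGD on the true support, and $d\sqrt{sT}$ is the price of not knowing that support.

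Thus sparsity saves no reads at high accuracy, but it saves a polynomial factor at moderate accuracy. For example, when $n=d=T$ and $s$ is constant, the cost drops from $d^2$ to $d^{3/2}$. Whenever the bound is below $nd$, it is also the optimal running time up to logarithms.

The harder direction is to show that the lower bound cannot be raised. For constant $s$, the budget may allow only a few entries per example, which is too few to evaluate a nonlinear loss at a dense iterate. Our method, Primal-Dual Halving, reads many examples coarsely and few examples closely. It requires no incoherence of $A$, no strict complementarity, and no lower bound on the nonzero coordinates of $x^*$.

## 2 Related Work

Earlier methods economize either on the updates or on the data they read.

Block Frank-Wolfe [2] and its successors [1, 3] converge linearly using sparse or low-rank updates. Garber [4] proves lower bounds for the weak proximal oracles behind such methods. Those bounds allow unlimited gradient evaluations, so they do not measure access to $A$.

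Sublinear algorithms for linear classification and matrix games take time $\tilde O((n+d)/\epsilon^2)$ [5]. Variance reduction improves the dependence on $\epsilon$ but reads the whole matrix [6]. The coordinate methods of [7] assume precomputed sampling structures.

Learning with limited attribute observation is closest to our question. Hazan and Koren [8] show that regression over a Euclidean ball needs $\Theta(d/\epsilon^2)$ attributes. Our first hard family adapts the hidden-entry constructions of [5, 8]. Kukliansky and Shamir [9] sample attributes according to their second moments. For the squared loss on an $\ell_1$ ball, this replaces $d$ in the leading term by the sum of those moments. We use their sampling idea, but their gradient estimate relies on the derivative of the loss being affine. For the hinge and absolute losses, a small cap on the attributes per example limits the attainable accuracy [10].

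For well-specified sparse least squares with bounded restricted condition number, Murata and Suzuki [11] read $\tilde O(ds^2+ds/\epsilon)$ attributes, and fewer if the nonzero coefficients are large. When rows are bounded only in $\ell_\infty$, the Lasso needs $\tilde\Omega(d/\epsilon^2)$ entries [12]. We keep the Euclidean row bound of [1].

Several of our tools are borrowed. The inner solver combines primal-dual extrapolation [13], sampling from the difference with a snapshot anchor [6, 14], and the hypentropy mirror map [15]. Repeated halving appears in matrix approximation [16], and linear corrections to subsampled objectives appear in distributed optimization [17]. Our sampling lemma uses Maurey-type approximation at several scales, as in [18]. The restart scheme follows [19, 20]. The main new step is to show that a dual solution of accuracy only $1/q$ is enough to halve $M^2/q$ examples while preserving accuracy about $1/M$.

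## 3 Setup

### 3.1 Notation

The rows of $A$ are $a_i$, its columns are $A_j$, and $\|\cdot\|$ is the Euclidean norm. We assume $\|a_i\|\le1$ and $T\ge1$ throughout. On $\mathbb R^N$ we write $\langle y,y'\rangle_N=y^\top y'/N$, with norm $\|\cdot\|_N$. The conjugate of $f$ is $f^*$, and $\tilde O$ hides polylogarithmic factors.

The smooth hinge loss $h(z)$ equals $\frac12-z$ for $z<0$, $\frac12(1-z)^2$ on $[0,1]$, and $0$ for $z>1$. For this loss and the quadratic loss, $\kappa=1/\mu$ and $T=\kappa/\epsilon$.

An algorithm knows all of the problem except $A$, whose entries it reads adaptively. It may be randomized. In running times we charge one unit for reading an entry, for a scalar operation or random draw, and for a scalar proximal or subgradient evaluation of a loss.

Our primal step minimizes a separable strongly convex function under at most two $\ell_1$ constraints. A search over the two multipliers solves it to inverse polynomial accuracy in $\tilde O(d)$ operations. As is customary, we treat this step as exact. The bounds on entries read do not depend on this convention.

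### 3.2 A Theoretical Vignette

Take $n=d$, $\mu=1/n$, $\lambda=1$ and $f_i=h$. Let $A$ have a single nonzero entry, a random sign $\sigma$ at a random position $(I,J)$. Up to a constant,
$$nP(x)=h(\sigma x_J)+\tfrac12\|x\|^2,\qquad\text{so}\qquad x^*=\tfrac\sigma2e_J.$$
An algorithm making $Q$ reads finds the entry with probability at most $Q/n^2$. Otherwise it learns nothing about $\sigma$. Getting within distance $1/4$ of $x^*$ with probability $2/3$ therefore takes $Q\ge n^2/6$. Here $s=1$ and $\kappa=n$, so the bound of [1] would give $O(n\log n)$.

The example also suggests the right answer. Suppose that $s$ columns each equal $1$ on a fraction $\pi$ of the rows and vanish elsewhere. For a linear loss, together they lower the objective by about $s\pi^2/\mu$. They matter once $\pi\approx1/\sqrt{sT}$, and finding them then takes about $\sqrt{sT}$ reads in every column.

## 4 Methodology

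### 4.1 Primal-Dual Formulation

**Assumption 4.1.** Each $f_i:\mathbb R\to\mathbb R$ is convex and $1$-Lipschitz, and the minimizer of (1) is $s$-sparse, where $1\le s\le d$.

This covers the hinge, smooth hinge, logistic and absolute losses.

An $s$-sparse point at Euclidean distance $\rho$ from $x^*$ is at $\ell_1$ distance at most $\sqrt{2s}\,\rho$. After recentering and rescaling, (1) therefore reduces to a short sequence of problems
$$\min_{u\in K}\ F(u)=\frac1N\sum_{i=1}^Nf_i(a_i^\top u)+r(u),\qquad 0\in K\subseteq\{\|u\|_1\le1\}.\tag{2}$$
Here $r$ is a separable convex quadratic and $K$ is an intersection of at most two $\ell_1$ balls. Write $F^*=\min_KF$. The Lagrangian and dual are
$$\mathcal L(u,y)=r(u)+\langle Au,y\rangle_N-\frac1N\sum_if_i^*(y_i),\qquad D(y)=\min_{u\in K}\mathcal L(u,y).$$
Each $f_i^*$ has its domain inside $[-1,1]$.

Any dual point $y$ splits the objective as
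$$F(u)=\mathcal L(u,y)+\frac1N\sum_i\big[f_i(a_i^\top u)-y_i\,a_i^\top u+f_i^*(y_i)\big].\tag{3}$$
The first part is affine in $A$, so it can be estimated from individual entries. The second is an average of nonnegative terms, and it is at most $F(u)-D(y)$. Subsampling such an average causes a small relative error. That error is harmless near the optimum if $y$ is moderately good.

### 4.2 Primal-Dual Halving

We first sort the columns by size. For a power of two $q$, a **$q$-profile** is a list of powers of two $m_1,\dots,m_d\in[1,q]$ such that
$$\|A_j\|_N^2\le\frac1{m_j}\ \text{ for all }j,\qquad\sum_{j:\,m_j<q}\frac1{m_j}\le4.$$
One can be found from $\tilde O(q)$ random rows (Lemma A.2). The class $J_m=\{j:m_j=m\}$ has at most $4m$ members when $m<q$.

Given a profile, let $\mathrm{Est}(y)_j$ be the mean of $y_iA_{ij}$ over $q/m_j$ independent uniform indices $i$. The vector $\mathrm{Est}(y)$ is unbiased for $A^\top y/N$ and costs at most $4q+d$ reads.

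The primal geometry is given by
$$\omega(a)=\int_0^a\operatorname{arsinh}(d\,z)\,\mathrm dz,\qquad V(b,a)=\omega(b)-\omega(a)-\omega'(a)(b-a).$$

**Algorithm 1: Multi-rate primal-dual method**

*Input:* problem (2) and a power of two $q$.

*Initialize:* compute a $q$-profile, and set $u^0=0$, $y^0=0$, $\eta=1/12$.

For $t=0,\dots,q-1$:

1. Define the snapshot $w_j^t=u_j^{\,t-(t\bmod m_j)}$ and the weight $\alpha_j^t=1+(t\bmod m_j)/m_j$. Maintain $Aw^t$ by reading the columns whose snapshot changed.
2. Let $v=u^t-w^t$. In each class with $v_{J_m}\ne0$, independently draw $j_m\in J_m$ with probability proportional to $|v_j|$. Set
$$z^t=Aw^t+\sum_m\|v_{J_m}\|_1\operatorname{sign}(v_{j_m})A_{j_m}.$$
3. For each $i$, set $y_i^{t+1}=\arg\max_y\{z_i^ty-f_i^*(y)-(y-y_i^t)^2/(2\eta)\}$.
4. Draw $g^t=\mathrm{Est}(2y^{t+1}-y^t)$ and set
$$u^{t+1}=\arg\min_{u\in K}\Big\{\eta\langle g^t,u\rangle+\eta r(u)+\sum_j\Big[\alpha_j^tV(u_j,u_j^t)+\frac{V(u_j,w_j^t)}{m_j}\Big]\Big\}.$$

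*Output:* the averages $\bar u,\bar y$ of iterates $1,\dots,q$.

A class with $m<q$ is refreshed once every $m$ steps, at a cost of at most $4mN$ reads. The class $J_q$ is never refreshed during the run. The total time is therefore $\tilde O(q(N+d+q))$.

**Algorithm 2: Primal-Dual Halving**

*Input:* problem (2) and a power of two $M\ge4$.

*Initialize:* replace the examples by $N=M^2$ uniform draws. All draws are with replacement and are stored as indices.

While $N>2M$:

1. Run Algorithm 1 with $q=M^2/N$ and keep $\bar y$.
2. Draw $N/2$ examples uniformly. Let $A'$ and $y'$ be the corresponding rows of $A$ and entries of $\bar y$.
3. Form an estimate $\hat c$ of $c=\frac1NA^\top\bar y-\frac2NA'^\top y'$. For each of the two terms, compute an $M$-profile and average $M$ independent copies of $\mathrm{Est}$.
4. Keep only the drawn examples, add $\langle\hat c,u\rangle$ to $r(u)$, and set $N\leftarrow N/2$.

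*Output:* the point $\bar u$ returned by Algorithm 1 with $q=M$.

As the number of examples halves, the effort per example doubles. Each of the $O(\log M)$ rounds costs $\tilde O(M^2+dM)$.

### 4.3 Theoretical Analysis

The lower bound holds even for the weaker task of approximating $x^*$ in norm. All proofs are in the appendix.

**Theorem 4.1.** *Let $1\le s\le d$, $T\ge2048$ and $\lambda\ge s/\mu$. Suppose that an algorithm reads at most $Q$ entries and, whenever $x^*$ is $s$-sparse, returns $\hat x$ with $\frac\mu2\|\hat x-x^*\|^2\le\epsilon$ with probability at least $2/3$.*

*(a) For the translated smooth hinge loss $f_i(z)=h(z-1/\mu)$,*
$$Q=\Omega\big(\min\{nd,\ dT,\ sT+d\sqrt{sT}\}\big).$$

*(b) For $f_i=h$ or $f_i(z)=\frac12(1-z)^2$, and $\epsilon\le\mu/256$,*
$$Q=\Omega\big(d\min\{n,T,\sqrt{sT}\}\big),$$
*even if $A$ is promised to have at most $s$ nonzero columns.*

All three losses satisfy the assumptions of [1]. In part (a), a bound of $\Omega(\min\{nd,sT\})$ persists for $n\ge4$ even if every $|A_{ij}|$ is revealed in advance. Sparse storage and precomputed norms do not remove it.

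The analysis in [1] assumes sparsity of the best responses to its dual iterates, and it measures error by a primal-dual gap $\Delta$, recalled in Appendix A.1. Neither choice avoids the obstruction.

**Corollary 4.1.1.** *For the smooth hinge or quadratic loss, reaching $\Delta\le\min\{\mu/512,\ 1/(4096\mu n^2)\}$ with probability $2/3$ requires $\Omega(nd)$ reads, even if the best response to every dual vector is $s$-sparse. A method reading $s$ columns and $ns/d$ rows per iteration needs $\Omega(d/s)$ iterations.*

Hence Theorem 4.1 and Corollary 4.1.1 of [1] do not hold as stated. One faulty step is Claim B.1 there, which takes the negative dual to be $1/\beta$-strongly convex for $\beta$-smooth losses. For $A=0$ and a quadratic loss, the modulus is $1/(n\beta)$.

The matching upper bound rests on three estimates. We suppress logarithms and failure probabilities here.

**Dual progress:** Algorithm 1 reaches duality gap about $1/q$ (Lemma A.4). The remainder in (3) is then at most about $F(u)-F^*+1/q$.

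**Sampling error:** Sampling $N/2$ examples preserves that remainder, uniformly in $u$, up to relative error $\theta$ and additive error about $1/(\theta N)$ (Lemma A.5).

**Halving progress:** With $\theta=M/N=q/M$, the new objective $F'$ satisfies
$$|F'(u)-F(u)-\mathrm{const}|\ \lesssim\ \theta\,(F(u)-F^*)+\frac1M.$$
The relative errors form a geometric series over the rounds, so they cost only a constant factor.

**Theorem 4.2.** *For $\epsilon,p\in(0,1)$ and a suitable $M=\tilde O(1/(p\epsilon))$, Algorithm 2 returns an $\epsilon$-optimal point of (2) with probability at least $1-p$, in time $\tilde O(M^2+dM)$.*

In particular, any convex Lipschitz loss can be minimized over the unit $\ell_1$ ball in time $\tilde O(1/\epsilon^2+d/\epsilon)$. Restarting gives the main result.

**Theorem 4.3.** *Under Assumption 4.1, a point $\hat x\in C$ with $P(\hat x)-P(x^*)\le\epsilon$ can be found with probability at least $2/3$ in time $\tilde O(sT+d\sqrt{sT})$. For $T\ge2048$, the optimal worst-case number of entries read over this class is*
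$$\tilde\Theta\big(\min\{nd,\ dT,\ sT+d\sqrt{sT}\}\big).$$

| Method | Entries read |
|---|---|
| Full-gradient and variance-reduced methods | $nd$ |
| SGD [21] | $O(dT)$ |
| Primal-Dual Halving with restarts | $\tilde O(sT+d\sqrt{sT})$ |
| Lower bound for every algorithm | $\Omega(\min\{nd,\,dT,\,sT+d\sqrt{sT}\})$ |

*Table 1: Access to the data under Assumption 4.1.*

### 4.4 Extension to the Quadratic Loss

The quadratic loss is Lipschitz only locally. Reading $s$ full columns at each restart lets us reweight the examples to account for this.

**Theorem 4.4.** *Let $f_i(z)=\frac12(z-b_i)^2$ with $\frac1n\sum_ib_i^2\le1$, let $x^*$ be $s$-sparse, and put $T'=T+\kappa^2$. An $\epsilon$-optimal point of (1) can be found with probability at least $2/3$ in time $\tilde O(ns+sT'+d\sqrt{sT'})$.*

For both losses treated in [1] and $\epsilon\le1/\kappa$, a valid replacement for $O(s(n+\kappa)\log\frac1\epsilon)$ is thus
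$$\tilde O\big(s(n+\kappa/\epsilon)+d\sqrt{s\kappa/\epsilon}\big).$$

## 5 Conclusion

A sparse solution does not permit linear convergence at a dimension-free cost. It does permit the cost of SGD on the unknown support plus a search cost of $d\sqrt{sT}$. For Lipschitz losses this is optimal up to logarithms whenever it improves on SGD and on reading the whole matrix.

For the untranslated smooth hinge loss alone, our bounds match when $\epsilon\le\mu/256$ and $d\ge\sqrt{sT}$. We have not settled its other regimes, the necessity of the $ns$ term for the quadratic loss, or the running time once all of $A$ must be read.

## Appendix A: Proofs

### A.1 Simple Facts

For $u,u'$ in the unit $\ell_1$ ball, $J\subseteq[d]$, real $a,b$ and $|\theta|\le1$,
$$\sum_{j\in J}V(u_j',u_j)\ge\tfrac14\|u_J'-u_J\|_1^2,\tag{4}$$
$$\sum_jV(u_j,0)\le\log(3d),\tag{5}$$
$$\theta(b-a)\le V(b,a)+2\theta^2(|a|+1/d).\tag{6}$$

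For (4), use $\omega''(a)\ge1/(|a|+1/d)$. By Cauchy–Schwarz, $\sum_j\omega''(u_j)v_j^2\ge\|v\|_1^2/2$ throughout the ball, and we integrate along the segment. For (5), use $\omega(a)\le|a|\operatorname{arsinh}d$ when $|a|\le1$.

For (6), put $p=\omega'(a)$. The supremum over $b$ of $\theta(b-a)-V(b,a)$ is $\omega^*(p+\theta)-\omega^*(p)-\theta(\omega^*)'(p)$, where $\omega^*(p)=(\cosh p-1)/d$. Between $p$ and $p+\theta$, the second derivative of $\omega^*$ is at most $e\cosh(p)/d\le e(|a|+1/d)$. Taylor's theorem gives (6).

We also recall the gap of [1]. Let $\mathcal L$ and $D$ be the Lagrangian and dual of (1), and let $\bar x=\arg\min_{C}\mathcal L(\cdot,y)$ be the best response to $y$. For the smooth hinge and quadratic losses, their gap at $(x,y)$ is
$$\Delta=[\mathcal L(x,y)-D(y)]+[P(x^*)-D(y)].$$
By strong convexity and $P(x^*)\ge\mathcal L(x^*,y)$, the brackets are at least $\frac\mu2\|x-\bar x\|^2$ and $\frac\mu2\|x^*-\bar x\|^2$. Hence
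$$\tfrac\mu2\|x-x^*\|^2\le2\Delta.\tag{7}$$

### A.2 The Lower Bound

We build $A$ from a random base matrix with $n_0\le n$ rows. Each base row is repeated $\lfloor n/n_0\rfloor$ times, and the remaining rows are zero. A base row then has weight $\pi=\lfloor n/n_0\rfloor/n\ge1/(2n_0)$. Each read of $A$ reveals at most one base entry, so we may assume that the algorithm reads the base matrix.

**Lemma A.1.** *Let the base matrix contain $k$ disjoint groups of $g$ columns. Each group $G$ has a planted column $J_G$ and a sign $\sigma_G$. Suppose that, conditionally on the entries outside $G$:*

- *The pair $(J_G,\sigma_G)$ is uniform.*
- *Given this pair, the columns of $G$ are independent. The planted column has law $\nu_{\sigma_G}$ and the others have law $\nu_0$.*
- *For any test reading at most $b>0$ entries of a column, the acceptance probabilities under $\nu_\pm$ and $\nu_0$ differ by at most $1/16$.*

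*If $x^*=\tau\sum_G\sigma_Ge_{J_G}$ with $k\le s$ and $\mu k\tau^2\ge64\epsilon$, then the algorithm of Theorem 4.1 has $Q\ge kgb/1024$.*

*Proof.* In each group, round $\hat x$ to the nearest vector $\pm\tau e_j$ and guess its sign. A wrong guess contributes at least $\tau^2/2$ to $\|\hat x-x^*\|^2$. On success, at most $4\epsilon/(\mu\tau^2)\le k/16$ guesses are wrong. The probability of a correct guess, averaged over groups, is therefore at least $\frac23\cdot\frac{15}{16}=\frac58$.

Fix $G$ and the entries outside it. Truncate the algorithm, with an arbitrary guess, just before it exceeds $R=gb/32$ reads in $G$. For $j\in G$ and a sign $\sigma$, consider the event that the truncated algorithm guesses $\sigma$ or requests more than $b$ entries of column $j$. This event can be tested with at most $b$ reads of that column. Its probability given $(J_G,\sigma_G)=(j,\sigma)$ thus exceeds its probability under $\nu_0^{\otimes g}$ by at most $1/16$.

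In any truncated run, at most $g/32$ columns receive more than $b$ reads. Averaging over $(j,\sigma)$, the truncated guess is correct with probability at most $\frac12+\frac1{32}+\frac1{16}$. By Markov's inequality, the probability of truncation, averaged over groups, is at most $Q/(kR)$. Thus $\frac58\le\frac{19}{32}+Q/(kR)$, which is the claim. ∎

**Proof of Theorem 4.1.** For the loss in (a), put $x^\circ=\frac1{\mu n}\sum_ia_i$. Every prediction $a_i^\top x^\circ$ is at most $1/\mu$, where the loss has derivative $-1$. So $x^\circ$ is the unconstrained minimizer. In both families below, the unconstrained minimizer has at most $s$ nonzero coordinates, each of size at most $1/\mu$. It is therefore feasible and equals $x^*$.

*Hidden entries.* Set
$$n_0=\big\lfloor\min\{n,\ T/2048,\ \sqrt{sT}/32\}\big\rfloor,\qquad k=\min\{s,\lceil n_0/2\rceil\},\qquad g=\lfloor d/k\rfloor.$$
Then $kT\ge1024n_0^2$. Assign distinct, uniformly random base rows to the groups. In the row of group $G$, place a random sign $\sigma_G$ in a random column $J_G\in G$. All other entries are zero.

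Given the other groups, the row of $G$ is uniform among $n_0-k+1\ge n_0/2$ possibilities. We may therefore take $b=n_0/32$.

The objective separates over coordinates. We get $\tau=\pi/\mu$ in (a) and $\tau=\pi/(\pi+\mu)\ge\frac12\min\{1,\pi/\mu\}$ in (b). Now
$$\frac{k\pi^2}{4\mu}\ge\frac{kT\epsilon}{16n_0^2}\ge64\epsilon,$$
and in (b) also $\mu k/4\ge64\epsilon$. Lemma A.1 gives $Q=\Omega(dn_0)=\Omega(d\min\{n,T,\sqrt{sT}\})$ for all three losses. This proves (b).

*Hidden biases.* For (a), it remains to prove $Q=\Omega(\min\{nd,sT\})$. The first family does so when $n<4$. Otherwise let $n_0\ge4$ be the largest even integer at most $\min\{n,T/256\}$, and set
$$k=s,\qquad g=\min\{\lfloor d/s\rfloor,\ \lfloor T/(256n_0)\rfloor\}.$$
Entries in the groups are $\pm1/\sqrt{sg}$, and other entries are zero. For $\sigma\in\{-1,0,1\}$, let $\nu_\sigma$ be uniform on columns with exactly $n_0/2+\sigma\lfloor\sqrt{n_0}\rfloor$ positive entries. Generate the groups independently.

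Unplanted columns sum to zero, so $x^*$ has the required form, with
$$\tau=\frac{2\pi\lfloor\sqrt{n_0}\rfloor}{\mu\sqrt{sg}}\ge\frac1{2\mu\sqrt{n_0sg}},\qquad \mu s\tau^2\ge\frac{T\epsilon}{4n_0g}\ge64\epsilon.$$

After fewer than $n_0/8$ reads of a column, a new entry is positive with probability in $[3/7,4/7]$ under $\nu_0$. Under $\nu_\pm$, this probability changes by at most $8/(7\sqrt{n_0})$. Bounding KL divergence by $\chi^2$ divergence, each read contributes at most $6/n_0$. The chain rule and Pinsker's inequality bound the total variation after $b=n_0/768$ reads by $\sqrt{3b/n_0}=1/16$.

Lemma A.1 gives $Q=\Omega(sgn_0)=\Omega(\min\{nd,sT\})$. The magnitudes $|A_{ij}|$ are deterministic in this family, so revealing them does not help. Combining the two families proves (a). ∎

**Proof of Corollary 4.1.1.** Apply (7) and part (b) with $\epsilon=\min\{\mu/256,1/(2048\mu n^2)\}$, so that $T\ge2048n^2$. Every best response vanishes on the zero columns of $A$ and is therefore $s$-sparse. ∎

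### A.3 Column Profiles

**Lemma A.2.** *A $q$-profile can be computed with probability at least $1-\delta$ from $\lceil8q\log(d/\delta)\rceil$ uniform rows. The second profile condition, and hence each running time bound, holds even on failure.*

*Proof.* Let $v_j=\|A_j\|_N^2$ and let $\tilde v_j$ be its empirical value, so $\sum_j\tilde v_j\le1$. Choose the largest power of two $m_j\in[1,q]$ with $2\tilde v_jm_j\le1$, or $m_j=1$ if there is none. If $m_j<q$, then $1/m_j<4\tilde v_j$. This gives the second condition.

The first condition is immediate if $m_j=1$ or $v_j\le1/q$. For $v_j>1/q$, Chernoff's bound gives $\tilde v_j\ge v_j/2$ except with probability $\delta/d$, and this suffices. ∎

**Lemma A.3.** *Given a $q$-profile, apply $\mathrm{Est}$ to $q$ adaptively chosen vectors in $[-3,3]^N$. The errors $\xi^t$ are martingale differences with $|\xi_j^t|\le6$ and conditional variances at most $9/q$. Moreover, $\mathbb E\|\sum_t\xi^t\|_\infty\le6\log(3d)$.*

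*Proof.* Coordinate $j$ averages $q/m_j$ samples, each of magnitude at most $3$ and second moment at most $9/m_j$. This gives the first claims. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{\pm\xi_j^t/6}$ is at most $e^{1/(4q)}$. Hence $\mathbb E\exp(\|\sum_t\xi^t\|_\infty/6)\le2de^{1/4}\le3d$. Apply Jensen's inequality. ∎

### A.4 Primal-Dual Progress

**Lemma A.4.** *Given a $q$-profile, Algorithm 1 satisfies $\mathbb E[F(\bar u)-D(\bar y)]\le60\log(3d)/q$.*

*Proof.* Fix $u\in K$ and $y$ in the domain of $\varphi(y)=\frac1N\sum_if_i^*(y_i)$. Define
$$\zeta^t=z^t-Au^t,\qquad\xi^t=g^t-\tfrac1NA^\top(2y^{t+1}-y^t),$$
$$U_t=\sum_jV(u_j^{t+1},u_j^t),\qquad Y_t=\|y^{t+1}-y^t\|_N^2,\qquad S_t=\sum_j\frac{V(u_j^t,w_j^t)}{m_j},$$
$$\Phi_t=\sum_j\big[\alpha_j^tV(u_j,u_j^t)+(2-\alpha_j^t)V(u_j,w_j^t)\big].$$

The $\zeta^t$ are martingale differences. On each class, $w^t$ agrees with a single iterate. Independence across classes and (4) therefore give
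$$\mathbb E\|\zeta^t\|_N^2\le\mathbb E\sum_m\frac{\|(u^t-w^t)_{J_m}\|_1^2}{m}\le4\,\mathbb ES_t.\tag{8}$$

*One iteration.* Coordinate $j$ contributes
$$(\alpha_j^t+1/m_j)V(u_j,u_j^{t+1})+(2-\alpha_j^t-1/m_j)V(u_j,w_j^t)$$
to $\Phi_{t+1}$. This remains true at a refresh, where $\alpha_j^t+1/m_j=2$. Its contribution to $S_{t+1}$ is at most $V(u_j^{t+1},w_j^t)/m_j$.

The optimality conditions of steps 4 and 3, with the Bregman three-point identity and $\alpha_j^t\ge1$, now yield
$$\eta[\langle g^t,u^{t+1}-u\rangle+r(u^{t+1})-r(u)]\le\Phi_t-\Phi_{t+1}-U_t-S_{t+1},$$
$$\eta[\langle z^t,y-y^{t+1}\rangle_N-\varphi(y)+\varphi(y^{t+1})]\le\tfrac12\big(\|y-y^t\|_N^2-\|y-y^{t+1}\|_N^2-Y_t\big).$$
Put
$$H_t=\Phi_t+\tfrac12\|y-y^t\|_N^2+\eta\langle A(u^t-u),y^t-y\rangle_N.$$
Adding the two inequalities and substituting for $z^t$ and $g^t$ gives
$$\begin{aligned}\eta[\mathcal L(u^{t+1},y)-\mathcal L(u,y^{t+1})]\le{}&H_t-H_{t+1}-U_t-S_{t+1}-\tfrac12Y_t\\&-\eta\langle A(u^{t+1}-u^t),y^{t+1}-y^t\rangle_N\\&+\eta\langle\zeta^t,y^{t+1}-y\rangle_N+\eta\langle\xi^t,u-u^{t+1}\rangle.\end{aligned}$$

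We absorb the movement terms with three bounds:
$$\eta|\langle A(u^{t+1}-u^t),y^{t+1}-y^t\rangle_N|\le4\eta^2U_t+\tfrac14Y_t,$$
$$\eta\langle\zeta^t,y^{t+1}-y^t\rangle_N\le\eta^2\|\zeta^t\|_N^2+\tfrac14Y_t,$$
$$\eta\langle\xi^t,u^t-u^{t+1}\rangle\le\tfrac12U_t+W_t,\qquad W_t=4\eta^2\sum_j(\xi_j^t)^2(|u_j^t|+1/d).$$
The first two use Young's inequality, together with $\|Av\|_N\le\|v\|_1$ and (4). The third is (6) with $\theta=-2\eta\xi_j^t\in[-1,1]$. Lemma A.3 gives $\mathbb EW_t\le1/(2q)$.

*Summation.* Since $\mathcal L$ is convex-concave and $4\eta^2\le\frac12$,
$$\begin{aligned}\eta q[\mathcal L(\bar u,y)-\mathcal L(u,\bar y)]\le{}&H_0-H_q+\sum_t\big(\eta^2\|\zeta^t\|_N^2-S_{t+1}+W_t\big)\\&+\eta\sum_t\big(\langle\zeta^t,y^t-y\rangle_N+\langle\xi^t,u-u^t\rangle\big).\end{aligned}$$
By (5), $H_0-H_q\le2\log(3d)+\frac12+5\eta\le2\log(3d)+1$. The other terms involving $(u,y)$ total at most
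$$\tfrac14+\eta^2\Big\|\sum_t\zeta^t\Big\|_N^2+\eta\Big\|\sum_t\xi^t\Big\|_\infty.$$

Take the supremum over $(u,y)$, and then expectations. The terms $\langle\zeta^t,y^t\rangle_N$ and $\langle\xi^t,u^t\rangle$ have mean zero. By orthogonality and (8), the squared $\zeta$ terms contribute at most $8\eta^2\sum_{t<q}\mathbb ES_t$. Since $S_0=0$, the negative terms $-S_{t+1}$ absorb this. Lemma A.3 leaves
$$\eta q\,\mathbb E[F(\bar u)-D(\bar y)]\le\tfrac52\log(3d)+\tfrac74\le5\log(3d).\qquad∎$$

### A.5 Sampling Error

**Lemma A.5.** *Let $\psi_1,\dots,\psi_N:[-1,1]\to[0,4]$ be $2$-Lipschitz, and let $\Psi(u)=\frac1N\sum_i\psi_i(a_i^\top u)$. Let $\hat\Psi$ be the average over $N'\ge2$ independent uniform indices. For $\theta\in(0,1]$, with probability at least $1-\delta$, every $u$ with $\|u\|_1\le1$ satisfies*
$$|\hat\Psi(u)-\Psi(u)|\le\theta\Psi(u)+O\Big(\frac{\Lambda^3}{\theta N'}\Big),\qquad\Lambda=\log(4NN'd/\delta).$$

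*Proof.* Extend each $\psi_i$ to $\mathbb R$ by clipping its argument. For $k\ge0$, let
$$\mathcal N_k=\{v\in2^{-k}\mathbb Z^d:\|v\|_1\le2\},\qquad|\mathcal N_k|\le(2d+1)^{2^{k+1}}.$$

Round the coordinates of $u$, independently and without bias, to adjacent multiples of $2^{-k}$. The result $v$ has $\mathbb E\|v\|_1\le1$, so it lies in $\mathcal N_k$ with probability at least $1/2$. Put $\gamma=\sqrt{\log(4N)}$. Since $\|a_i\|\le1$, Hoeffding's inequality gives $\|A(v-u)\|_\infty\le\gamma2^{-k}$ with probability at least $7/8$. Fix $v_k=v_k(u)$ with both properties.

Let $\beta_k=2\gamma2^{-k}$ and $p_k(i)=(\psi_i(a_i^\top v_k)-3\beta_k)_+$. Writing $\psi(i)=\psi_i(a_i^\top u)$, we have
$$(\psi-4\beta_k)_+\le p_k\le(\psi-2\beta_k)_+.$$
Also $p_0=0$, because $3\beta_0\ge4$. Since $\beta_{k-1}=2\beta_k$,
$$0\le p_k-p_{k-1}\le6\beta_k,\qquad0\le\psi-p_k\le4\beta_k.$$
As $u$ varies, the increment $X_k=p_k-p_{k-1}$ ranges over at most $(2d+1)^{2^{k+2}}$ functions of $i$.

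Let $L=\lceil\log_2N'\rceil$, and write $\mathbb E$ and $\hat{\mathbb E}$ for the full and sampled averages. The variance of $X_k$ is at most $6\beta_k\mathbb EX_k$. Bernstein's inequality and a union bound show that, with probability at least $1-\delta$, all increments with $1\le k\le L$ satisfy
$$|\hat{\mathbb E}X_k-\mathbb EX_k|\le\theta\,\mathbb EX_k+O\Big(\frac{\beta_k2^k\Lambda}{\theta N'}\Big)=\theta\,\mathbb EX_k+O\Big(\frac{\gamma\Lambda}{\theta N'}\Big).$$
Sum over $k$, using $\sum_kX_k=p_L\le\psi$. The remainder $\psi-p_L$ lies in $[0,8\gamma/N']$, which completes the proof. ∎

### A.6 Convergence of Halving

**Proof of Theorem 4.2.** The running time was bounded in Section 4.2. Give each profile computation, Markov bound and use of Lemma A.5 failure probability $\delta$, conditionally on the past. There are $O(\log M)$ such events, and we assume that none fails. Let $\Lambda=\log(4ndM/\delta)$, where $n$ is the initial number of examples.

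Consider a round that turns $F$ into $F'$. Lemmas A.4 and A.3 give
$$F^*-D(\bar y)=O\Big(\frac\Lambda{\delta q}\Big),\qquad\|\hat c-c\|_\infty=O\Big(\frac\Lambda{\delta M}\Big).$$
Define
$$\psi_i(z)=f_i(z)-\bar y_iz-\min_{|z'|\le1}\{f_i(z')-\bar y_iz'\}.$$
These functions satisfy the hypotheses of Lemma A.5 and are fixed before the half-sample is drawn. The minimum is at least $-f_i^*(\bar y_i)$, so (3) gives $\Psi(u)\le F(u)-D(\bar y)$ on $K$.

By construction, for some $c_0$ independent of $u$,
$$F'(u)-F(u)=\hat\Psi(u)-\Psi(u)+\langle\hat c-c,u\rangle+c_0.$$
Apply Lemma A.5 with $\theta=M/N=q/M$. For all $u\in K$,
$$|F'(u)-F(u)-c_0|\le\theta(F(u)-F^*)+\epsilon_1,\qquad\epsilon_1=O\Big(\frac{\Lambda^3}{\delta M}\Big).$$
Use this at $u$ and at a minimizer of $F$ to obtain
$$F'(u)-\min_KF'\ge(1-\theta)(F(u)-F^*)-2\epsilon_1.\tag{9}$$

For the initial draw of $M^2$ examples, apply Lemma A.5 to $f_i-\min_{[-1,1]}f_i$ with relative error $1/M$. Since these functions are bounded, the total error is $O(\Lambda^3/M)$. So (9) holds for this step with $\theta=0$.

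In the loop, $\theta$ doubles each round and ends at $1/4$. Thus $\prod(1-\theta)\ge1-\sum\theta\ge1/2$. The final call to Algorithm 1 has error $O(\Lambda/(\delta M))$. Chaining (9), its output has error $O(\Lambda^4/(\delta M))$ on the original problem. Take $\delta$ to be a small multiple of $p/\log M$, and take $M=\tilde O(1/(p\epsilon))$ large enough. ∎

### A.7 Convergence of the Restarts

**Proof of Theorem 4.3.** A stage starts from an $s$-sparse $x_0\in C$ with $\|x_0-x^*\|\le\rho$. Put $\epsilon'=\mu\rho^2/64$ and $B=\sqrt{2s}\,\rho$, and let $p$ be a failure parameter.

Draw $N=\lceil(4\rho/(p\epsilon'))^2\rceil$ examples, and let $\hat P$ be the resulting objective. Symmetrization and the Rademacher contraction inequality give
$$\mathbb E\sup_{\|x-x^*\|\le\rho}\big|(P-\hat P)(x)-(P-\hat P)(x^*)\big|\le\frac{4\rho}{\sqrt N}.$$
With probability at least $1-p$, this supremum is at most $\epsilon'$.

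Compute $a_i^\top x_0$ for the drawn examples, using $sN$ reads. Then $\hat P(x_0+Bu)/B$ has the form (2), with known $1$-Lipschitz losses $z\mapsto f_i(a_i^\top x_0+Bz)/B$ and
$$K=\{u:\|u\|_1\le1,\ x_0+Bu\in C\}.$$
This set contains $(x^*-x_0)/B$. Theorem 4.2 at accuracy $\epsilon'/B$ yields, with probability at least $1-p$, a point $\hat x\in C$ with $\hat P(\hat x)\le\hat P(x^*)+\epsilon'$.

By convexity, the same inequality holds along the segment from $x^*$ to $\hat x$. Any point $x$ of that segment within distance $\rho$ of $x^*$ has $P(x)-P(x^*)\le2\epsilon'$. Strong convexity then puts it within distance $\rho/4$. The segment therefore never reaches distance $\rho$, and
$$P(\hat x)-P(x^*)\le\mu\rho^2/32,\qquad\|\hat x-x^*\|\le\rho/4.$$

Let $x_1$ keep the $s$ coordinates of $\hat x$ that are largest in magnitude. Then $x_1\in C$ and $\|x_1-\hat x\|\le\|x^*-\hat x\|$, so $\|x_1-x^*\|\le\rho/2$. The next stage starts from $x_1$ with radius $\rho/2$.

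Strong convexity and the Lipschitz bound give $\|x^*\|\le1/\mu$, so we begin with $x_0=0$ and $\rho=1/\mu$. We return $\hat x$ from the first stage with $\mu\rho^2\le\epsilon$. There are $O(\log(2T))$ stages, so we take $p$ to be a small multiple of $1/\log(2T)$. Every stage has $(\mu\rho)^{-2}\le4T$. Hence $N=\tilde O(T)$ and $B/\epsilon'=O(\sqrt{sT})$, which gives the stated time.

For the last assertion, reading all of $A$ costs $nd$. Projected SGD with steps $2/(\mu(t+1))$ and weighted averaging has expected error at most $2G^2/(\mu(t+1))$ when its stochastic subgradients have norm at most $G$ [21]. Started at zero, its iterates have norm at most $1/\mu$, so $G=2$ and $O(dT)$ reads suffice. Theorem 4.1(a) matches the best of the three methods. ∎

**Proof of Theorem 4.4.** Again $\|x^*\|\le\|\nabla P(0)\|/\mu\le1/\mu$, and we use the same stages. At the start of each stage, compute all $a_i^\top x_0$ with $ns$ reads.

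Replace $f_i$ outside $[a_i^\top x_0-2\rho,\ a_i^\top x_0+2\rho]$ by its tangent lines. The resulting loss $\tilde f_i$ is convex and $G_i$-Lipschitz, where $G_i=|a_i^\top x_0-b_i|+2\rho$. The modified objective agrees with $P$ within distance $2\rho$ of $x_0$, so its minimizer is still $x^*$.

Since $P(x^*)\le P(0)\le\frac12$, the mean of $|a_i^\top x^*-b_i|$ is at most $1$. Thus $\bar G=\frac1n\sum_iG_i\le1+3\rho$.

Draw example $i$ with probability $G_i/(n\bar G)$ and give it the loss $\bar G\tilde f_i/G_i$. The sampled objective is unbiased, and its losses are $\bar G$-Lipschitz. The preceding stage analysis applies with $N$ multiplied by $\bar G^2$ and the accuracy in Theorem 4.2 divided by $\bar G$. Its output lies within $5\rho/4$ of $x_0$, where the two objectives agree. Finally,
$$\frac{\bar G^2}{(\mu\rho)^2}\le8T+18\kappa^2,$$
which gives the stated running time. ∎
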